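# Generalized Similarity U: Dimension-free Accuracy of Very Small P-values

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** The generalized similarity U (GSU) test of Wei and Lu refers its statistic to a weighted chi-square law whose weights are estimated from the data. The limit theorem behind it concerns one fixed model and one fixed level. A genome scan uses extremely small levels, and its sets of variants range from a single rare allele to more variants than subjects.

**Results:** We bound the *relative* error of the size of the test, with empirical centering and estimated eigenvalues. The bound is non-asymptotic, has absolute constants, and applies to all continuous positive definite similarities with enough moments. It needs no condition on rank, eigenvalue gaps, eigenvalue decay, eigenfunctions or dimension. For levels $\alpha\le 1/n$ the relative error is at most of order $\{B\log^3(1/\alpha)/(n\Lambda)\}^{1/2}$, where $B$ is a moment of the centered similarities and $\Lambda$ is a spectral scale. A rare-variant model shows that the resulting sample size requirement is of the right order.

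## 1 Introduction

Sequencing studies test many thousands of sets of variants, and report only p-values around $10^{-6}$ or below. Permutation is expensive at such levels, so p-values are usually taken from a limit law. They are useful only if the true rejection probability, divided by the nominal one, is close to one.

Wei and Lu (2018, Theorem 3) showed that, under independence, GSU converges to a weighted sum of chi-square variables. The parameter it estimates is the Hilbert–Schmidt independence criterion (Gretton et al., 2008). Much is known about the absolute error of such limits. Bentkus and Götze (1999) and Liu et al. (2026) give optimal rates for a fixed kernel, and Huang et al. (2023) give a bound free of the spectrum. Edelmann (2026) proves that calibration by empirical eigenvalues is consistent at a fixed level. These results do not control the ratio once the level is smaller than the absolute error.

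Results on relative error keep the model fixed and treat its spectrum as known. The closest is Theorem 4.1 of Drton, Han and Shi (2020). It treats bounded degenerate kernels with uniformly bounded eigenfunctions, for $\log(1/\alpha)=o(n^\theta)$. There $\theta=1/3$ at finite rank, and otherwise $\theta<1/3$ depends on the eigenvalue decay. Fang, Liu and Shao (2023) obtain fast rates for quadratic forms in a fixed dimension. See Yurinsky (1995) for sums with a fixed law in a Hilbert space.

In this paper we prove a relative error bound for the p-value that is actually computed, uniformly over models. It covers unbounded similarities, and it covers dimensions far above the sample size, where the empirical spectrum need not be close to the true one in $\ell^2$. Section 2 states the general theorems. Section 3 applies them to sequencing data and gives the lower bound. The proofs are in the appendices.

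## 2 Generalized Similarity U

### 2.1 General Setting

Let $(G_i,Y_i)$, $1\le i\le n$, $n\ge4$, be independent copies of a pair $(G,Y)$ with values in separable metric spaces. The null hypothesis that $G$ and $Y$ are independent is assumed throughout. The similarities $f$ and $h$ are continuous positive definite kernels with $Ef(G,G)<\infty$ and $Eh(Y,Y)<\infty$. Put
$$\tilde f(g,g')=f(g,g')-Ef(g,G)-Ef(G,g')+Ef(G_1,G_2),$$
and define $\tilde h$ likewise. Their eigenvalues are $\eta_1\ge\eta_2\ge\dots\ge0$ and $\lambda_1\ge\lambda_2\ge\dots\ge0$. We write $\|X\|_r=(E|X|^r)^{1/r}$ and
$$\sigma_f=\|\tilde f(G_1,G_2)\|_2,\qquad \sigma_h=\|\tilde h(Y_1,Y_2)\|_2,\qquad \sigma=\sigma_f\sigma_h,\qquad \nu=\eta_1\lambda_1 ,$$
and assume $\sigma>0$.

### 2.2 Weighted U Statistic and Its P-value

The theorem of Wei and Lu says that $nU$ converges in law to $Q$, where
$$U=\frac1{n(n-1)}\sum_{i\ne j}\tilde f(G_i,G_j)\tilde h(Y_i,Y_j),\qquad Q=\sum_{s,t}\eta_t\lambda_s(\chi^2_{st}-1),$$
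and the $\chi^2_{st}$ are independent $\chi_1^2$ variables.

Neither $U$ nor the law of $Q$ can be computed from data. Let $K=(f(G_i,G_j))$ and $\Pi=I-\mathbf 1\mathbf 1^T/n$. We consider two empirical centerings $\hat K$.

- **(U)** The U-centering of Székely and Rizzo (2014). With $K_{i\cdot}=\sum_{j\ne i}K_{ij}$ and $K_{\cdot\cdot}=\sum_iK_{i\cdot}$, set $\hat K_{ii}=0$ and
$$\hat K_{ij}=K_{ij}-\frac{K_{i\cdot}+K_{j\cdot}}{n-2}+\frac{K_{\cdot\cdot}}{(n-1)(n-2)}\qquad(i\ne j).$$
- **(W)** The procedure of Wei and Lu (2018, Section 3.3), with the intercept as the only covariate. Form $\Pi K\Pi$, set its diagonal to zero, and multiply by $\Pi$ on both sides.

Obtain $\hat S$ from $(h(Y_i,Y_j))$ in the same way. Let $\hat\eta_t$ and $\hat\lambda_s$ be all the eigenvalues of $\hat K$ and $\hat S$, negative ones included. The statistic, the estimated weights and the p-value are
$$\hat U=\frac{\operatorname{tr}(\hat K\hat S)}{n^2},\qquad \hat a_{st}=\frac{\hat\eta_t\hat\lambda_s}{n(n-1)},\qquad \hat P=P\Big(\sum_{s,t}\hat a_{st}\chi^2_{st}\ge n\hat U\ \Big|\ \text{data}\Big).$$

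### 2.3 Accuracy of the Asymptotic Test

One index governs the error.

**Definition 1**: *For $0<\alpha\le0.05$, let $L=\log(1/\alpha)$, let $p$ be the least even integer not below $\log(n/\alpha)$, and let $\kappa=p/L$. Put $B_f=\|\tilde f(G_1,G_2)\|_p$, $B_h=\|\tilde h(Y_1,Y_2)\|_p$ and*
$$B=B_fB_h,\qquad \Lambda=\nu+\frac{\sigma}{\sqrt p},\qquad \varepsilon=\Big(\frac{p^3B}{n\Lambda}\Big)^{1/2}.$$

We have $\kappa\le3$ when $\alpha\le1/n$, and $\kappa=O(\log n)$ always. The first theorem, proved in Appendix C, treats known eigenvalues.

**Theorem 2**: *There is an absolute constant $C$ with the following property. Let $q$ satisfy $P(Q>q)=\alpha$. If $C\kappa^C\varepsilon\le1$, then*
$$\Big|\frac{P(nU>q)}{\alpha}-1\Big|\le C\kappa^C\varepsilon .$$

Our main result is that the same bound holds when the centering and the whole spectrum are estimated from the same sample. It is proved in Appendix D.

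**Theorem 3**: *There is an absolute constant $C$ such that, for centering (U), the condition $C\kappa^C\varepsilon\le1$ implies*
$$\Big|\frac{P(\hat P\le\alpha)}{\alpha}-1\Big|\le C\kappa^C\varepsilon .$$
*The same holds for centering (W) if $B_f$ and $B_h$ are replaced by the larger quantities $\|\tilde f(G,G)\|_p$ and $\|\tilde h(Y,Y)\|_p$.*

### 2.4 Level and Sample Size

For $\alpha\le1/n$, Theorem 3 shows that the test is accurate as soon as
$$n\gg (B/\Lambda)\log^3(1/\alpha).\tag{1}$$

Fix $A\ge1$ and $a\ge0$, and consider all models with $B\le Ap^a\sigma$ for every even $p$. Since $\Lambda\ge\sigma/\sqrt p$, they satisfy $\varepsilon^2\le Ap^{7/2+a}/n$. Hence $P(\hat P\le\alpha)/\alpha\to1$ uniformly over these models, whatever their spectra, and over levels $\alpha\le0.05$ with $\log(1/\alpha)=o(n^{2/(7+2a)})$. (For $\alpha>1/n$ the bound is $n^{-1/2}$ times a power of $\log n$.)

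For models with $B\le A\nu$ the range is $\log(1/\alpha)=o(n^{1/3})$. Every fixed model with bounded similarities is of this kind.

## 3 Generalized Similarity U for Sequencing Association

### 3.1 Many Common Variants

Wei and Lu recommend the Laplacian similarity
$$f(g,g')=\exp\Big(-\sum_{m=1}^M\omega_m|g_m-g'_m|\Big),\qquad \omega_m\ge0,\quad\sum_m\omega_m=1 .$$
For independent common variants, the number $M$ disappears from the bound.

**Theorem 4**: *Let the $M$ genotypes be independent with values in $\{0,1,2\}$, each equal to $0$ with probability in $[\pi_0,1-\pi_0]$. Let $f$ be Laplacian and $0\le h\le1$. Then $B_f\le Cp\sigma_f/\pi_0$, and*
$$\varepsilon^2\le \frac{Cp^{9/2}}{n\pi_0\sigma_h}.$$
*Thus, for centering (U), fixed $\pi_0$ and a fixed phenotype model, $P(\hat P\le\alpha)/\alpha\to1$ uniformly in $M$, in the weights, and in $\alpha\le0.05$ with $\log(1/\alpha)=o(n^{2/9})$.*

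### 3.2 A Rare Variant

Inflated error rates for rare variants and unbalanced binary traits are familiar in practice (Dey et al., 2017). For GSU they appear at the threshold (1).

**Theorem 5**: *Let $G$ and $Y$ be Bernoulli with means $\pi_G\le1/4$ and $1/4$. Use Laplacian similarities and either centering, and put $N=n\pi_G$. There is an absolute $c>0$ such that, if $L\le cN$, then $\varepsilon^2$ lies between two absolute multiples of $p^3/N$, and*
$$\frac{P(\hat P\le\alpha)}{\alpha}\ge c\exp\{c(L^3/N)^{1/2}\}.$$

So for $\alpha\le1/n$ and $L\le cN$, the ratio tends to one when $\varepsilon\to0$ and to infinity when $\varepsilon\to\infty$. Theorems 4 and 5 are proved in Appendix E.

## 4 Discussion

The estimated law is accurate because its upper quantiles are stable under two weak requirements: each weight is close to its target, and the sum of the squared weights is close to $\sigma^2$. Both remain attainable when the dimension exceeds $n$.

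The results have limits. The constants are not numerical, and a power of $\log n$ is lost at fixed levels. Moments of order $\log(n/\alpha)$ are required, while weak convergence needs much less. Theorem 5 shows that condition (1) cannot be weakened in general; it does not show that the error is of exact order $\varepsilon$. Covariates other than the intercept are not treated.

Several ideas are borrowed. Appendix C uses Lindeberg replacement with the self-improving estimate of Bergström (1944). Working at a moment order near $\log(1/\alpha)$ follows Fang and Koike (2023). Integration by parts along a non-degenerate gradient is classical; see Götze (1986). Lemma A.1 uses the tensor argument behind the inequality of Sidelnikov (1974). Splitting the spectrum of a kernel matrix is due to Koltchinskii and Giné (2000), and Kaushik, Romberg and Muthukumar (2025) bound such matrices by decoupling.

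## Appendix A: Preliminaries

**Notation.** The constants $C,c>0$ are absolute, and $Z,Z_0,Z_1,\dots$ are independent standard normal variables. For operators, $\|\cdot\|$ and $\|\cdot\|_{HS}$ are the operator and Hilbert–Schmidt norms.

We write $x\lesssim y$ if $x\le C\kappa^Cy$, and $x\asymp y$ if this holds in both directions. The symbols $C_0,C_1,C_*$ denote quantities $\lesssim1$. For a random $X$, the relation $X\prec y$ means that for each $j\ge1$ there is a constant $C(j)$ with
$$P(|X|>C(j)\kappa^{C(j)}y)\le e^{-jp}.$$
It follows from $\|X\|_{p/2}\lesssim y$. Since $p\ge6$ and $e^{-p}\le\alpha/n$, it is preserved by maxima over $n^2$ variables, and $n^{1/p}\le e$.

By taking $C$ large in the theorems, we may assume that each of the finitely many quantities $\lesssim\varepsilon$ below is as small as needed. Put
$$\gamma=(B/\Lambda)^{1/2},\qquad\delta=\varepsilon/p,\qquad\rho=\delta\Lambda=(pB\Lambda/n)^{1/2},\qquad w=\varepsilon\Lambda .$$
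As $\Lambda\le2\sigma\le2B$, we have $\gamma^2\ge1/2$ and $p^3/n\le2\varepsilon^2$.

Write $\tilde f(G_i,G_j)=\langle\Phi_{f,i},\Phi_{f,j}\rangle$ with centered vectors in the reproducing kernel Hilbert space, and let $\Sigma_f$ be their covariance. Do the same for $h$. The vector $\Phi=\Phi_f\otimes\Phi_h$ is centered. Its covariance $\Sigma$ has finite trace and eigenvalues $a=(\eta_t\lambda_s)$, so $\|\Sigma\|=\nu$ and $\|\Sigma\|_{HS}=\sigma$.

**Known inequalities.** Here $r\ge2$.

(I1) For square-summable $b$,
$$\Big\|\sum_k b_k(Z_k^2-1)\Big\|_r\le C(\sqrt r\|b\|_2+r\|b\|_\infty).$$

(I2) (Pinelis, 1994; Boucheron et al., 2005.) For independent centered $X_i$,
$$\Big\|\sum X_i\Big\|_r\le C\Big\{\Big(r\sum EX_i^2\Big)^{1/2}+r\|\max|X_i|\|_r\Big\}.$$
For independent nonnegative $X_i$, the same holds with $\sum EX_i$ as the first term.

(I3) (de la Peña and Montgomery-Smith, 1995.) Let $(X_i')$ be an independent copy of an independent sequence $(X_i)$. For Banach-valued kernels,
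$$P\Big(\Big\|\sum_{i\ne j}k_{ij}(X_i,X_j)\Big\|>x\Big)\le CP\Big(C\Big\|\sum_{i\ne j}k_{ij}(X_i,X_j')\Big\|>x\Big).$$

(I4) (Giné, Latała and Zinn, 2000, Theorem 3.2, combined with (I3).) For a symmetric array of kernels centered in each argument,
$$\Big\|\sum_{i\ne j}k_{ij}(X_i,X_j)\Big\|_r\le C\Big\{\Big(r\sum Ek_{ij}^2\Big)^{1/2}+r\|(k_{ij})\|_{L^2\to L^2}+r^{3/2}\Big\|\max_i\sum_jE_jk_{ij}^2\Big\|_{r/2}^{1/2}+r^2\Big(\sum E|k_{ij}|^r\Big)^{1/r}\Big\}.$$
Here $E_j$ integrates over $X_j$, and the operator acts on the direct sum of the spaces $L^2(X_j)$.

(I5) Let $X_i$ be independent nonnegative variables, or i.i.d. operators $\xi_i\otimes\xi_i$. If $\big\|\,\|X_i\|\,\big\|_{p/2}\le b$ and $\|n^{-1}\sum EX_i\|\le v$, then
$$\Big\|n^{-1}\sum_{i\le n}(X_i-EX_i)\Big\|\prec(vbp/n)^{1/2}+bp/n .$$
When $\|X_i\|\le b$, Bernstein's inequality and Lemma 1 of Oliveira (2010) give the bound $C\{(vbu/n)^{1/2}+bu/n\}$ outside probability $4n^2e^{-u}$, in any dimension. In general, truncate at $e^jb$ with $j\ge3$. This changes the sample with probability at most $ne^{-jp/2}$, and each mean by at most $be^{-j(p/2-1)}\le b/n$.

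**Lemma A.1**: *Let $\Phi'$ be an independent copy of $\Phi$. For every vector $z$ and every operator $R$ with $\|R\|\le1$,*
$$\|\langle\Phi,z\rangle\|_p\le\sqrt B\|z\|,\qquad\|\langle\Phi,R\Phi'\rangle\|_p\le B,\qquad\|\langle\Phi,\Sigma\Phi\rangle\|_{p/2}\le CB\Lambda .$$
*The same holds for $\Phi_f$, with $\Sigma_f$, $B_f$ and $\Lambda_f=\eta_1+\sigma_f/\sqrt p$.*

*Proof.* Since $p$ is even, monotone convergence lets us replace $\Phi$ by $\Phi1\{\|\Phi\|\le x\}$, keeping $\Sigma$ unchanged. The tensor $\Theta=E\Phi^{\otimes p}$ then has $\|\Theta\|^2=E\langle\Phi,\Phi'\rangle^p\le B^p$. The $p$th powers of the first two norms are $\langle\Theta,z^{\otimes p}\rangle$ and $\langle\Theta,R^{\otimes p}\Theta\rangle$, which proves those bounds.

For independent $V,V'\sim N(0,\Sigma)$, (I1) gives
$$E\langle\Phi,V\rangle^p=\langle\Theta,EV^{\otimes p}\rangle\le B^{p/2}(E\langle V,V'\rangle^p)^{1/2}\le(CpB\Lambda)^{p/2}.$$
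The left side equals $EZ^p\,E\langle\Phi,\Sigma\Phi\rangle^{p/2}$, and $EZ^p\ge(cp)^{p/2}$. ∎

**Lemma A.2**: *$q\asymp p\Lambda$.*

*Proof.* The upper bound follows from $\|Q\|_p\le Cp\Lambda$. For the lower bound it suffices to show $q\ge c(\sigma\sqrt L+\nu L)$.

From $|Ee^{itQ}|\le(1+4t^2\sigma^2)^{-1/4}$ we get
$$EQ_+=\frac1\pi\int_0^\infty\frac{1-E\cos tQ}{t^2}\,dt\ge\frac\sigma\pi\int_0^\infty(1+u^2)^{-5/4}du\ge\frac\sigma\pi .$$
As $EQ^2=2\sigma^2$, Cauchy–Schwarz yields $P(Q>\sigma/1000)\ge(1/\pi-0.001)^2/2>0.05$. This settles bounded $L$.

Let $L$ be large. If $\sigma\le\nu\sqrt L$, apply the last bound to $Q$ without its largest term. It gives $P\{Q>\nu(L-1)\}\ge0.05P(Z^2>L)>\alpha$.

If $\sigma>\nu\sqrt L$, take $\theta=\sqrt L/(8\sigma)$. The cumulant series gives $Ee^{\theta Q}\ge e^{L/64}$ and $Ee^{2\theta Q}\le e^{L/8}$. By the Paley–Zygmund inequality, $P(\theta Q\ge L/64-\log2)\ge e^{-L/8}/4>\alpha$. ∎

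Now let $V_1,\dots,V_n$ be independent, each distributed either as $\Phi$ or as $N(0,\Sigma)$. For $J\subset\{1,\dots,n\}$ put
$$y_J=n^{-1/2}\sum_{i\in J}V_i,\qquad s_J=\|\Sigma^{1/2}y_J\|,\qquad T_J(R)=\frac1n\sum_{i,j\in J,\ i\ne j}\langle V_i,RV_j\rangle,\qquad T_J=T_J(I).$$
Part (b) below says that the gradient of $T_J$ is large in the upper tail. It takes the place of a condition on the spectrum.

**Lemma A.3**:

*(a) $s_J\prec\sqrt p\Lambda$, and $\|\langle\Phi,y_J\rangle\|_p\lesssim(pB\Lambda)^{1/2}$ for an independent $\Phi$.*

*(b) There is $s_0\asymp\sqrt p\Lambda$ such that $P(T_J\ge q/2,\ s_J<s_0)\le e^{-4p}$ whenever $|J|\ge n/2$.*

*(c) If $J$ indexes $k$ Gaussian vectors, then $T_J=(kQ_1-Q_1-\dots-Q_k)/n$ for independent copies $Q_i$ of $Q$.*

*Proof.* Let $0\preceq R\preceq I$ commute with $\Sigma$. By Lemma A.1 and (I1), vectors of either type satisfy $\|\langle V_i,\Sigma V_i\rangle\|_{p/2}\le CpB\Lambda$ and $\|\langle V_i,RV_j\rangle\|_p\le CpB$. So (I4) gives
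$$\|T_J(R)\|_p\le C(\sqrt p\|\Sigma R\|_{HS}+p\|\Sigma R\|+\sqrt p\,w).\tag{2}$$

(a) By (2) and (I5),
$$s_J^2=\nu T_J(\Sigma/\nu)+n^{-1}\sum_{i\in J}\langle V_i,\Sigma V_i\rangle\prec\nu p\Lambda+\sigma^2+p\rho^2\lesssim p\Lambda^2 .$$
For the second bound, condition on $\Phi$. The Gaussian terms sum to a normal variable with variance at most $\langle\Phi,\Sigma\Phi\rangle$. Applying (I2) to the other terms and using Lemma A.1 gives the total $C\{(pB\Lambda)^{1/2}+pB/\sqrt n\}=C(pB\Lambda)^{1/2}(1+\delta)$.

(b) For $\mu>0$, let $P_\mu$ be the spectral projection of $\Sigma$ on $[0,\mu]$. Put $\sigma_\mu=\|\Sigma P_\mu\|_{HS}$, $R=(I-\Sigma/\mu)P_\mu$ and $D=n^{-1}\sum_{J}\langle V_i,\Sigma P_\mu V_i\rangle$. We have
$$T_J(I-P_\mu)\le\langle y_J,\Sigma(I-P_\mu)y_J\rangle/\mu,\qquad\langle y_J,\Sigma P_\mu y_J\rangle=T_J(\Sigma P_\mu)+D .$$
Hence $T_J-s_J^2/\mu\le T_J(R)-D/\mu$. Also $ED\ge\sigma_\mu^2/2$, and $D-ED\prec\sqrt p\rho\sigma_\mu+p\rho^2$ by (I5). With (2), outside probability $e^{-4p}$,
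$$T_J-\frac{s_J^2}\mu\le C_*\Big(\sqrt p\sigma_\mu+p\mu+\sqrt p\,w+\frac{p\rho^2}\mu\Big)-\frac{\sigma_\mu^2}{4\mu}\le2C_*^2\Big(p\mu+\sqrt p\,w+\frac{p\rho^2}\mu\Big),$$
where $C_*\ge1$ does not depend on $\mu$. Choose $\mu=q/(16C_*^2p)\asymp\Lambda$. For small $\varepsilon$ the right side is at most $q/4$, so $s_0^2=\mu q/4$ works.

(c) Apply to the $k$ vectors an orthogonal matrix with constant first row. ∎

## Appendix B: The Upper Tail of the Limit Law

Fix a smooth nondecreasing $\psi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $\psi_x(y)=\psi(n(y-x)/\Lambda)$. For nonnegative $X$ and $X'$, splitting at $X=e^4\|X\|_p$ gives
$$EXX'\le\|X\|_p\,(e^4EX'+e^{-3p}\|X'\|_\infty).\tag{3}$$

**Lemma B.1**: *Let $F=\sum b_k(Z_k^2-1)+\beta Z_0$, where $\|b\|_\infty\lesssim\Lambda$, $\|b\|_2+|\beta|\lesssim\sqrt p\Lambda$ and $\sup_k(-b_k)\lesssim\rho$. Let $R=1$, or $R=(p\Lambda^2)^{-1}\sum r_kb_k^2Z_k^2$ with $|r_k|\le1$. Then for $x\ge q/2$ and $j=1,2,3$,*
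$$|ER\psi_x^{(j)}(F)|\lesssim\Lambda^{-j}\{E\psi_x(F)+e^{-2p}\}.$$

*Proof.* By approximation we may take finite sums. Let $\Gamma=|\nabla F|^2=4\sum b_k^2Z_k^2+\beta^2$ and $\theta=48p/q\asymp1/\Lambda$. Then $\theta b_k\ge-1$. Since $e^{-2y}\le1-2y+8y^2$ for $y\ge-1$,
$$Ee^{\theta F-\theta^2\Gamma}=e^{-\theta^2\beta^2/2}\prod_ke^{-\theta b_k}(1-2\theta b_k+8\theta^2b_k^2)^{-1/2}\le1 .$$
With $\Gamma_0=2p/\theta^2\asymp p\Lambda^2$, this gives $P(F\ge q/2,\ \Gamma\le2\Gamma_0)\le e^{-20p}$. So replacing $R$ by $R_0=R\,\psi(\Gamma/\Gamma_0-1)$ costs $\lesssim(n/\Lambda)^je^{-10p}$, which is within the bound.

Let $\partial=\nabla F\cdot\nabla$ and $F^*=2F-\beta Z_0$. Gaussian integration by parts gives $ER_0\psi_x^{(j)}(F)=ER_j\psi_x(F)$, where
$$R_{l+1}=F^*R_l/\Gamma-\partial(R_l/\Gamma).$$
All $R_l$ vanish on $\{\Gamma<\Gamma_0\}$. We have $\partial Z_k^2=4b_kZ_k^2$ and $\partial F^*=2\Gamma-\beta^2$. Therefore $|\partial^i\Gamma|\lesssim\Lambda^i\Gamma$ and $|\partial^iF^*|\lesssim\Lambda^{i-1}\Gamma$ for $1\le i\le3$.

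Put $X=1+|F^*|/(p\Lambda)+\Gamma/(p\Lambda^2)$. The product rule and induction on $l$ give $|\partial^iR_l|\lesssim\Lambda^{i-l}X^{l+1}$ for $i+l\le3$. Finally $\|X^4\|_p\lesssim1$ by (I1), and (3) completes the proof. ∎

**Lemma B.2**: *There is $\tau\asymp\Lambda$, with $\tau\le q/(16p)$, such that the following hold for $W(x)=\alpha e^{|x-q|/\tau}$.*

*(a) For all $x$ and $0\le l\le\tau$, $\ P(|Q-x|\le l)\lesssim(l/\Lambda+1/n)W(x)$.*

*(b) Let $Q_b=\sum b_k(Z_k^2-1)$, where $\|b-a\|_\infty\lesssim\rho$ and $\big|\|b\|_2-\sigma\big|\lesssim\delta\sigma$. Then for some $C_*$,*
$$P(Q_b\ge q+C_*w)<\alpha<P(Q_b\ge q-C_*w).$$

*Proof.* Let $m(x)=E\psi_x(Q)+e^{-2p}$. By Lemma B.1 we can choose $\tau$ so that $|m'|\le m/\tau$ on $[q/2,\infty)$. We may assume $\Lambda/n\le\tau$. Moreover,
$$m(q)\le\alpha(1+1/n),\qquad m(q-\Lambda/n)\ge\alpha.\tag{4}$$

(a) It follows that $m\le2W$ on $[q/2,\infty)$. For $x\ge3q/4$, use $P(|Q-x|\le l)\le m(x-l-\Lambda/n)-m(x+l)$. For $x<3q/4$ the claim is trivial, because $W(x)\ge\alpha e^{4p}\ge n$.

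(b) Let $|x-q|\le\tau$, so that $E\psi_x(Q)\ge c\alpha$. With $\Gamma=|\nabla Q|^2$, integration by parts and (3) give
$$qE\psi_x(Q)\le2EQ\psi_x(Q)=E\Gamma\psi_x'(Q)\lesssim p\Lambda^2\{-m'(x)+ne^{-3p}/\Lambda\}.$$
Hence
$$-m'(x)\gtrsim\alpha/\Lambda\qquad(|x-q|\le\tau).\tag{5}$$

Next we interpolate, again using finite sums. For $0\le u\le1$, let $F_u$ be the variable of Lemma B.1 with weights $b(u)=(1-u)a+ub$ and $\beta^2=2u(1-u)\|a-b\|_2^2$. This choice makes the variance of $F_u$ linear in $u$. Integration by parts gives
$$E(Z_k^2-1)\psi_x'(F_u)=2b_k(u)E\psi_x''(F_u)+4b_k(u)^2EZ_k^2\psi_x'''(F_u).$$
Consequently,
$$\frac d{du}E\psi_x(F_u)=(\|b\|_2^2-\sigma^2)E\psi_x''(F_u)+4E\sum_k(b_k-a_k)b_k(u)^2Z_k^2\psi_x'''(F_u).$$
Since $\delta\sigma^2\le\varepsilon\Lambda^2$ and $p\rho=\varepsilon\Lambda$, Lemma B.1 bounds the right side in absolute value by $\lesssim\varepsilon\{E\psi_x(F_u)+e^{-2p}\}$. Therefore
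$$\Big|\log\frac{E\psi_x(Q_b)+e^{-2p}}{m(x)}\Big|\lesssim\varepsilon .$$
Take $x=q\pm C_*w/2$ with $C_*$ large, and use (4), (5) and $\Lambda/n\le w$. ∎

## Appendix C: Proof of Theorem 2

**Lemma C.1**: *Let $|\beta|\le1/(300\sqrt p)$, $\xi\in\mathbb R$ and $H(u,u')=P\{u+(1+u')Z+\beta Z^2>\xi\}$. There is a polynomial $H_2$ of degree at most two such that, with $r=|u|+|u'|$ and any $r_*\le0.1$,*
$$|H-H_2|\le Ce^{-2|\xi|}r^31\{r\le r_*\}+Cr^21\{r>r_*\}+2e^{-4p}.$$

*Proof.* First let $r\le0.1$. If $|\xi|>6\sqrt p$, then $H$ is within $P(|Z|>3\sqrt p)\le2e^{-4p}$ of the constant $H_2=1\{\xi<0\}$.

Otherwise, the function $u+(1+u')z+\beta z^2$ has slope in $[0.84,1.16]$ on $|z|\le9\sqrt p$, and it crosses $\xi$ there at a unique point $z_*$. Thus $H$ is within $2e^{-4p}$ of $P(Z>z_*)$. We have $|\xi-u|/1.16\le|z_*|\le|\xi-u|/0.84$. By implicit differentiation, the derivatives of $P(Z>z_*)$ in $(u,u')$ of orders one to three are at most $C(1+|\xi|)^Ce^{-z_*^2/2}\le Ce^{-2|\xi|}$. Let $H_2$ be its Taylor polynomial at the origin.

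In both cases $H_2$ has bounded coefficients, which handles $r>0.1$. ∎

**Step 1: a weighted distance.** Define
$$d(X)=\sup_x\frac{|P(X>x)-P(Q>x)|}{W(x)}\le\frac1\alpha .$$
The range $x<3q/4$ contributes at most $1/n$. By Lemma B.2(a),
$$P(|X-x|\le l)\lesssim\{l/\Lambda+1/n+d(X)\}W(x)\qquad(l\le\tau).\tag{6}$$
It follows that
$$X-X'\prec w\quad\Longrightarrow\quad d(X')\lesssim d(X)+\varepsilon.\tag{7}$$

Let $T_m$ be the statistic $T_{\{1,\dots,n\}}$ when the first $m$ vectors are Gaussian and the rest are data. Thus $T_0=(n-1)U$. Lemma A.3(c) and (I1) give $T_n-Q_1\prec p\Lambda/\sqrt n\lesssim w$, so $d(T_n)\lesssim\varepsilon$. Put
$$k_1=\lfloor n/(C_1p)\rfloor,\qquad k_0=\lceil C_0p\gamma^2\rceil,\qquad\Delta=\max_{k_0\le m\le n}d(T_m).$$
We shall choose $C_1$ large, and then $C_0$ large. For small $\varepsilon$ we have $k_0\le k_1$.

**Step 2: isolating one Gaussian variable.** Fix $m>k_0$ and $x\ge3q/4$. Put $k=\min(m-1,k_1)$, $t=k/n$ and $J=\{k+1,\dots,n\}\setminus\{m\}$. Write $y=y_J$ and $s=s_J$, and define
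$$\zeta=\frac{\Sigma y}s,\qquad Z=\frac1{s\sqrt k}\sum_{i\le k}\langle V_i,y\rangle,\qquad V_i^\circ=V_i-\frac{Z\zeta}{\sqrt k},\qquad y^\circ=\frac1{\sqrt n}\sum_{i\le k}V_i^\circ .$$
If $s=0$, take $\zeta=0$ and an independent $Z$. Let $\mathcal F$ be generated by $(V_i)_{i\in J}$ and $(V_i^\circ)_{i\le k}$. Then $Z$ is standard normal and independent of $\mathcal F$. Also $\langle\zeta,y\rangle=s$ and $\|\zeta\|^2\le\nu$.

Let $T(v)$ be the statistic with $V_m=v$. It equals $T_{m-1}$ when $v=\Phi$ and $T_m$ when $v$ is Gaussian. Expanding gives
$$T(v)=T^\circ+b\{u+(1+u')Z+\beta Z^2\},$$
where $T^\circ$ is $\mathcal F$-measurable and
$$b=2\sqrt t\{s+(1-k^{-1})\langle\zeta,y^\circ\rangle\},\quad\beta=\frac{t(1-k^{-1})\|\zeta\|^2}b,\quad u=\frac{2\langle v,y+y^\circ\rangle}{b\sqrt n},\quad u'=\frac{2\sqrt t\langle v,\zeta\rangle}{b\sqrt n}.$$

We use this representation on the $\mathcal F$-measurable event
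$$\mathcal E=\{s\ge s_0,\ \ |\langle\zeta,y^\circ\rangle|\le s_0/2,\ \ s+\|\Sigma^{1/2}(y+y^\circ)\|\le C_*\sqrt p\Lambda\}.$$
Given $y$, the variable $\langle\zeta,y^\circ\rangle$ is centered normal with variance at most $t\nu^2$. Moreover $y+y^\circ=\tilde y-\sqrt tZ\zeta$, where $\tilde y=n^{-1/2}\sum_{i\ne m}V_i$. By Lemma A.3(a), the last two conditions in $\mathcal E$ fail with probability at most $e^{-4p}$ when $C_*$ and $C_1$ are large.

For either law of $v$, Lemma A.3(a) and (c) give
$$T(v)-T_J=2\sqrt t\,sZ+T_{\{1,\dots,k\}}+2\langle v,\tilde y\rangle/\sqrt n\prec\sqrt t\,p\Lambda+w.\tag{8}$$
For large $C_1$ this is below $q/4$ outside probability $e^{-4p}$. Lemma A.3(b) now yields
$$P(T(v)>x,\ \mathcal E^c)\le3e^{-4p}.\tag{9}$$

**Step 3: one replacement.** On $\mathcal E$ we have $\sqrt ts_0\le b\le\bar b:=3C_*\sqrt{tp}\Lambda$. For large $C_1$, also $\bar b\le\tau$ and $|\beta|\le1/(300\sqrt p)$.

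Put $r=|u|+|u'|$. On $\mathcal E$, $E(r^2\mid\mathcal F)\lesssim1/k$. For $v=\Phi$, Lemmas A.1 and A.3(a) give $\|r1_{\mathcal E}\|_p\lesssim\gamma/\sqrt k$. For Gaussian $v$, we have $\|r1_{\mathcal E}\|_p\lesssim\sqrt{p/k}$, and $E(r^3\mid\mathcal F)\lesssim k^{-3/2}$ on $\mathcal E$.

In each case take $r_*=e^5\|r1_{\mathcal E}\|_p$, which is at most $0.1$ for large $C_0$. Then
$$1_{\mathcal E}E(r^31\{r\le r_*\}\mid\mathcal F)\lesssim\gamma k^{-3/2},\qquad Er^21_{\mathcal E}1\{r>r_*\}\le e^{-5p}.$$

Apply Lemma C.1 with $\xi=(x-T^\circ)/b$. The pair $(u,u')$ is linear in $v$, so $E(H_2\mid\mathcal F)$ is the same for both laws of $v$. With (9),
$$|P(T_m>x)-P(T_{m-1}>x)|\lesssim\gamma k^{-3/2}E1_{\mathcal E}e^{-2|\xi|}+e^{-4p}.$$

On $\mathcal E$, for Gaussian $v$, the event $\{|Z|\le2,\ r\le0.1\}$ has conditional probability at least $1/2$. It implies $|T_m-T^\circ|\le3b$. Hence
$$E1_{\mathcal E}e^{-2|\xi|}\le CEe^{-2|T_m-x|/\bar b}\le C\sum_{j\in\mathbb Z}e^{-2|j|}P(|T_m-x-j\bar b|\le\bar b).$$
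Now use (6) and $W(x+j\bar b)\le e^{|j|}W(x)$. The result is
$$\frac{|P(T_m>x)-P(T_{m-1}>x)|}{W(x)}\lesssim\gamma k^{-3/2}\big(\sqrt{kp/n}+\Delta\big)+n^{-2},\tag{10}$$
with an implied constant that does not depend on $C_0$.

**Step 4: summation.** Over $k_0<m\le n$,
$$\sum_m k^{-1}\lesssim\log n+n/k_1\lesssim p,\qquad\gamma\sum_m k^{-3/2}\lesssim\gamma k_0^{-1/2}+\gamma nk_1^{-3/2}\lesssim C_0^{-1/2}+\varepsilon .$$
Telescoping (10) from $T_n$ gives $\Delta\lesssim\varepsilon+(C_0^{-1/2}+\varepsilon)\Delta$. Since $\Delta$ is finite, a large $C_0$ gives $\Delta\lesssim\varepsilon$.

It remains to replace the first $k_0$ vectors. Let $J=\{k_0+1,\dots,n\}$. As in (8), $T_{k_0}-T_J\prec\sqrt{k_0/n}\,p\Lambda\lesssim w$.

For $T_0-T_J$, apply (I4) to the pairs that meet $\{1,\dots,k_0\}$. Their indicator matrix has Hilbert–Schmidt norm, and hence operator norm, at most $\sqrt{2k_0n}$. With Lemma A.1,
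$$\|T_0-T_J\|_p\le C\big(\sqrt{k_0/n}\,p\Lambda+w+p^2B/n\big)\lesssim w .$$
By (7),
$$d(T_0)\lesssim\varepsilon.\tag{11}$$
Finally, $nU-T_0=T_0/(n-1)\prec w$ by (2). Thus $d(nU)\lesssim\varepsilon$, and taking $x=q$ proves the theorem. ∎

## Appendix D: Proof of Theorem 3

Put $\rho_f=(pB_f\Lambda_f/n)^{1/2}$, and define $\Lambda_h$ and $\rho_h$ likewise. The definitions give $\Lambda\le\sigma_h\Lambda_f\le B_h\Lambda_f$ and $\Lambda_f\Lambda_h\le3\Lambda$. Hence
$$\rho_f\le\delta\Lambda_f\le2\delta\sigma_f,\qquad pB_f/n\le\delta\rho_f,\qquad\sqrt{np}\,\rho_f\rho_h\le2w.\tag{12}$$
Let $A_{ij}=\tilde f(G_i,G_j)1\{i\ne j\}$. The eigenvalues of a matrix are listed in decreasing order and then continued by zeros.

**Lemma D.1**:

*(a) $\max_i|(A\mathbf 1)_i|\prec n\rho_f$ and $\mathbf 1^TA\mathbf 1/n\prec p\Lambda_f$.*

*(b) $\|A/n\|_{HS}-\sigma_f\prec\delta\sigma_f$.*

*(c) The $\ell^\infty$ distance between the eigenvalues of $A/n$ and $(\eta_t)$ is $\prec\rho_f$.*

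*Proof.* We drop the subscript $f$ throughout this proof.

(a) Apply (I2) to row $i$, conditionally on $G_i$, and apply (I4) to the total. Then use Lemma A.1 and (12).

(b) By (I3), applied to $\tilde f^2-\sigma^2$, we may study $n^{-1}\sum_iX_i$, where $X_i=n^{-1}\sum_{j\ne i}\langle\Phi_i,\Phi_j'\rangle^2$. Conditioning on $\Phi_i$ and using (I2),
$$\|X_i\|_{p/2}\le C(B\Lambda+pB^2/n)\le CB\Lambda.\tag{13}$$
By Markov's inequality, the conditional $L^{p/2}$ norms given $(\Phi_j')$ are $\prec B\Lambda$. Given $(\Phi'_j)$, the $X_i$ are independent, and the average of their means is $(n-1)n^{-2}\sum_j\langle\Phi_j',\Sigma\Phi_j'\rangle$. Apply (I5) to this average, and then conditionally to the $X_i$. We obtain
$$\|A/n\|_{HS}^2-\sigma^2\prec\sigma\rho+\rho^2+\sigma^2/n\lesssim\delta\sigma^2 .$$

(c) Fix the exponent in the definition of $\prec$, and let $\rho'=C_*\rho$ with $C_*$ correspondingly large. Split $\Phi=\Phi^++\Phi^-$ along the eigenvalues above $\rho'$ and those at most $\rho'$. Split $\Sigma=\Sigma^++\Sigma^-$ and $A=A^++A^-$ accordingly. Since $\sigma^2\le CB\Lambda$ by Lemma A.1, the rank of $\Sigma^+$ is at most $\sigma^2/\rho'^2<n$.

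*Small eigenvalues.* By (I3) it suffices to bound the matrix $A'=(\langle\Phi_i^-,\Phi_j'^-\rangle)_{i,j}$; restoring its diagonal changes the norm by $\prec B\le n\rho$. Write $A'^TA'/n^2=n^{-1}\sum\xi_i\xi_i^T$, where $\xi_i$ is row $i$ divided by $\sqrt n$. By Lemma A.1, the bound (13) holds for $\|\xi_i\|^2$.

The matrix $E(\xi_i\xi_i^T\mid(\Phi_j'))$ is the Gram matrix of the vectors $n^{-1/2}\Sigma^{1/2}\Phi_j'^-$. Its norm is that of $n^{-1}\sum_j(\Sigma^{1/2}\Phi_j'^-)^{\otimes2}$, which is $\prec\rho'^2$ by (I5). A second, conditional use of (I5) gives $\|A^-/n\|\prec\rho'$.

*Large eigenvalues.* The matrix $A^+/n$ differs from the Gram matrix of the vectors $\Phi_i^+/\sqrt n$ by a diagonal matrix. The entries of the latter are at most $\langle\Phi_i,\Sigma\Phi_i\rangle/(n\rho')\prec\rho$. The nonzero eigenvalues of the Gram matrix are those of $\hat\Sigma=n^{-1}\sum\Phi_i^+\otimes\Phi_i^+$.

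Fix $t$ with $\mu=\eta_t>\rho'$. On the range of $\Sigma^+$ define $\Omega=\phi(\Sigma^+)$, where
$$\phi(x)=\rho'(x/\mu+\mu/x).$$
The vector $\xi=\Omega^{-1/2}\Phi^+$ satisfies $\|\xi\|^2\le\langle\Phi,\Sigma\Phi\rangle/(\rho'\mu)$ and $\|E\xi\otimes\xi\|\le\mu/\rho'$. By (I5),
$$\|\Omega^{-1/2}(\hat\Sigma-\Sigma^+)\Omega^{-1/2}\|\prec\rho/\rho',$$
with constants free of $C_*$. So, with the required probability and for all such $t$ at once,
$$\Sigma^+-\Omega\preceq\hat\Sigma\preceq\Sigma^++\Omega .$$
By convexity, $x+\phi(x)\le\mu+2\rho'$ on $[\rho',\mu]$. By monotonicity, $x-\phi(x)\ge\mu-2\rho'$ on $[\mu,\infty)$. The min–max principle puts the $t$th eigenvalue of $\hat\Sigma$ within $2\rho'$ of $\eta_t$.

For the remaining $t$, the Gram eigenvalue is zero and $\eta_t\le\rho'$. Weyl's inequality completes the proof. ∎

**The centering.** Both centerings ignore terms of the form $m_i+m_j$ in $K_{ij}$. Direct calculation then gives $\hat K=\Pi(A+D)\Pi$ with $D$ diagonal. For (U), with $r=A\mathbf 1$,
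$$D_{ii}=\frac{2r_i}{n-2}-\frac{\sum_jr_j}{(n-1)(n-2)}.$$
For (W), $D_{ii}=2r_i/n-\sum_jr_j/n^2$, where now $r_i=(A\mathbf 1)_i+\tilde f(G_i,G_i)$. In the second case $\tilde f(G_i,G_i)\prec B_f\le n\rho_f$. So in both cases $\|D\|\prec\rho_f$.

**The weights.** We have
$$\|\hat K-A\|_{HS}\le2\max_i|(A\mathbf 1)_i|+\sqrt n\|D\|\prec n\rho_f .$$
Hence parts (b) and (c) of Lemma D.1 hold for $\hat K$, and similarly for $\hat S$. Taking products and using (12),
$$\|\hat a-a\|_\infty\prec\delta\Lambda_f\Lambda_h\lesssim\rho,\qquad\|\hat a\|_2-\sigma\prec\delta\sigma.\tag{14}$$
Also $\operatorname{tr}\hat K=\operatorname{tr}D-\mathbf 1^T(A+D)\mathbf 1/n\prec n\rho_f$. Therefore $\sum\hat a_{st}\prec\rho_f\rho_h\lesssim w$.

**The statistic.** Let $u=(A+D)\mathbf 1$, with average $\bar u$. Let $D'$, $u'$ and $\bar u'$ be the corresponding objects for $h$. Expanding $\Pi$ gives
$$n\hat U=T_0+\frac{\operatorname{tr}(DD')}n-\frac{\bar u\bar u'}n-\frac2{n^2}\sum_i(u_i-\bar u)(u_i'-\bar u').$$
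The second and third terms are $\prec\rho_f\rho_h+p^2\Lambda/n\lesssim w$.

The vector $u'$ is exchangeable and independent of $u$, so we may permute it uniformly at random. For fixed centered vectors $x,x'$, the inner product after such a permutation exceeds $C\|x\|_\infty\|x'\|_\infty\sqrt{nl}$ in absolute value with probability at most $2e^{-l}$ (Maurey, 1979). The last term is therefore $\prec\sqrt{np}\rho_f\rho_h\lesssim w$. We conclude that
$$n\hat U-\sum\hat a_{st}-T_0\prec w.\tag{15}$$

**Conclusion.** Outside probability $e^{-p}\le\alpha/n$, the bounds (14) and (15) hold, and Lemma B.2(b) applies with $b=\hat a$. Thus for some $C_*$,
$$P(T_0>q+C_*w)-\alpha/n\le P(\hat P\le\alpha)\le P(T_0>q-C_*w)+\alpha/n .$$
By (6) and (11), both sides differ from $\alpha$ by $\lesssim\varepsilon\alpha$. ∎

## Appendix E: Proofs of Theorems 4 and 5

*Proof of Theorem 4.* Let $\Delta_m$ and $\Delta_l'$ be the martingale difference operators for the coordinates of $G_1$ and $G_2$. Then $\tilde f=\sum_{m,l}\Delta_m\Delta_l'f$. The product form of $f$ gives $|\Delta_m\Delta_l'f|\le4\omega_m\omega_l$ for $m\ne l$, and $|\Delta_m\Delta_m'f|\le4\omega_m$. Martingale differences satisfy $\|\sum X_m\|_p^2\le(p-1)\sum\|X_m\|_p^2$ (Rio, 2009). Applying this twice gives $B_f^2\le32p^2\sum\omega_m^2$.

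Let $u_m$ be the standardized indicator that genotype $m$ is zero. The functions $u_m(G_1)u_m(G_2)$ are orthonormal. The Toeplitz matrix $(e^{-\omega_m|i-j|})$ has smallest eigenvalue at least $\tanh(\omega_m/2)\ge\omega_m/3$. The other coordinates contribute a factor of at least $e^{-2}$. Hence
$$E\tilde f(G_1,G_2)u_m(G_1)u_m(G_2)\ge c\pi_0\omega_m .$$
Bessel's inequality gives $\sigma_f^2\ge c\pi_0^2\sum\omega_m^2$. The remaining claims follow from $B_h\le2$, $\Lambda\ge\sigma/\sqrt p$ and Theorem 3. ∎

*Proof of Theorem 5.* With $c$ small, the condition $L\le cN$ makes $N$ large. Here $\tilde f$ is a multiple of $(g-\pi_G)(g'-\pi_G)$, and $\nu=\sigma$. Since $\pi_G^{1/p}\ge1/e$, the ratio $B/\Lambda$ is of order $1/\pi_G$. This gives the claim about $\varepsilon$.

The event $\{\pi_G/2\le\bar G\le4\pi_G/3,\ 1/8\le\bar Y\le1/3\}$ has probability at least $1/2$. Condition on sample means in this event. Let $x$ and $y$ be the two data vectors, centered and scaled to squared norm $n$. Then $x_i^2\le2/\pi_G$ and $y_i^2\le8$.

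The p-value does not change when a similarity is rescaled. So for either centering we may take
$$\hat K=xx^T+\Pi D\Pi,\qquad\hat S=yy^T+\Pi D'\Pi,$$
with diagonal matrices satisfying $|D_{ii}|\le C(x_i^2+1)$ and $|D'_{ii}|\le C$. It follows that $n\hat U\ge(x^Ty)^2/n-C$ and $|\sum\hat a_{st}|\le C$.

Both $\|D/n\|_{HS}$ and $\|D'/n\|_{HS}$ are at most $CN^{-1/2}$. By the Hoffman–Wielandt inequality, $\hat a$ is within $CN^{-1/2}$ of $(1,0,\dots)$ in $\ell^2$. Let $z>0$ satisfy $P(Z^2>z^2)=\alpha/2$, and put $X=\sqrt{n-1}\,x^Ty/n$. By (I1), we have $\hat P\le\alpha$ whenever
$$X>z_1:=\{z^2+C(1+L/\sqrt N)\}^{1/2}.$$
Here $z_1^2$ is of order $L$, and $P(Z>z_1)\ge c\alpha e^{-CL/\sqrt N}$.

Conditionally, $X$ is the standardized version of the hypergeometric count $\sum G_iY_i$. The variance $v$ of this count is of order $N$, and
$$EX^3=\frac{n(1-2\bar G)(1-2\bar Y)}{(n-2)\sqrt v}\ge\frac1{9\sqrt v}.$$
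A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). Cramér's theorem for bounded independent summands (Feller, 1943) therefore gives, for $1\le z_1\le c\sqrt v$,
$$\log\frac{P(X>z_1)}{P(Z>z_1)}=\frac{z_1^3EX^3}6+O\Big(\frac{z_1^4}v+\frac{z_1}{\sqrt v}\Big),$$
with an absolute constant. Consequently,
$$\frac{P(\hat P\le\alpha)}\alpha\ge c\exp\Big(c\frac{L^{3/2}}{\sqrt N}-C\frac L{\sqrt N}-C\frac{L^2}N\Big).$$
The last term is absorbed by the first when $L/N$ is small. The middle term is absorbed when $L$ is large, and is bounded otherwise. ∎

## References

Bentkus, V. and Götze, F. (1999). Optimal bounds in non-Gaussian limit theorems for U-statistics. *Ann. Probab.* 27, 454–521.

Bergström, H. (1944). On the central limit theorem. *Skand. Aktuarietidskr.* 27, 139–153.

Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.* 33, 514–560.

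de la Peña, V. H. and Montgomery-Smith, S. J. (1995). Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Ann. Probab.* 23, 806–816.

Dey, R., Schmidt, E. M., Abecasis, G. R. and Lee, S. (2017). A fast and accurate algorithm to test for binary phenotypes and its application to PheWAS. *Am. J. Hum. Genet.* 101, 37–49.

Drton, M., Han, F. and Shi, H. (2020). High-dimensional consistent independence testing with maxima of rank correlations. *Ann. Statist.* 48, 3206–3227.

Edelmann, D. (2026). Approximating the null distribution of generalized distance covariance. arXiv:2608.23793.

Fang, X. and Koike, Y. (2023). From p-Wasserstein bounds to moderate deviations. *Electron. J. Probab.* 28.

Fang, X., Liu, S.-H. and Shao, Q.-M. (2023). Cramér-type moderate deviation for quadratic forms with a fast rate. *Bernoulli* 29; arXiv:2111.00679.

Feller, W. (1943). Generalization of a probability limit theorem of Cramér. *Trans. Amer. Math. Soc.* 54, 361–372.

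Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 13–38.

Götze, F. (1986). On the rate of convergence in the central limit theorem in Banach spaces. *Ann. Probab.* 14, 922–942.

Gretton, A., Fukumizu, K., Teo, C. H., Song, L., Schölkopf, B. and Smola, A. (2008). A kernel statistical test of independence. *Adv. Neural Inf. Process. Syst.* 20.

Huang, K. H., Liu, X., Duncan, A. B. and Gandy, A. (2023). A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. *Proc. COLT*, 3827–3918.

Kaushik, C., Romberg, J. and Muthukumar, V. (2025). A general technique for approximating high-dimensional empirical kernel matrices. arXiv:2511.03892.

Koltchinskii, V. and Giné, E. (2000). Random matrix approximation of spectra of integral operators. *Bernoulli* 6, 113–167.

Liu, C., Liu, S.-H., Shao, Q.-M., Shi, H. and Xu, J.-Y. (2026). Berry–Esseen bounds for degenerate U-statistics. arXiv:2612.30656.

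Maurey, B. (1979). Construction de suites symétriques. *C. R. Acad. Sci. Paris* 288, 679–681.

Oliveira, R. I. (2010). Sums of random Hermitian matrices and an inequality by Rudelson. *Electron. Commun. Probab.* 15, 203–212.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1679–1706.

Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* 22, 146–163.

Sidelnikov, V. M. (1974). New bounds for densest packing of spheres in n-dimensional Euclidean space. *Math. USSR-Sb.* 24, 147–157.

Székely, G. J. and Rizzo, M. L. (2014). Partial distance correlation with methods for dissimilarities. *Ann. Statist.* 42, 2382–2412.

Vatutin, V. A. and Mikhailov, V. G. (1982). Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory Probab. Appl.* 27, 734–743.

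Wei, C. and Lu, Q. (2018). Generalized similarity U: a non-parametric test of association based on similarity. arXiv:1801.01220.

Yurinsky, V. (1995). *Sums and Gaussian Vectors*. Lecture Notes in Mathematics 1617, Springer.
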